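# A truthful polylogarithmic approximation for polymatroid congestion games with private subadditive costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harks, Oosterwijk and Vredeveld approximate the social optimum of a polymatroid congestion game within a logarithmic factor, provided that all cost functions are known. We consider the case in which each of the $m$ resources has an owner whose entire cost function is private. A planner buys capacities that accommodate some strategy profile. Capacity may be left unused, and no owner is indispensable. For every integral polymatroid we give a polynomial time randomized mechanism that is universally truthful for all non-decreasing cost functions. If the costs are subadditive, its expected cost is within a factor $\mathcal O(\log(2m)\log(2d))$ of the social optimum, where $d$ is the largest possible load of a resource. A variant achieves the same factor for non-increasing average costs with private hard capacities, given as tables. A logarithmic loss is unavoidable under standard complexity assumptions, even for public costs. For arbitrary non-decreasing costs, given as tables, a second universally truthful mechanism achieves the weaker factor $\mathcal O(d^3e^{2\sqrt{\ln m\,\ln 2d}})$.

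*Keywords:* Congestion game, Polymatroid, Approximation algorithm, Mechanism design, Procurement

## 1. Introduction

In a polymatroid congestion game, every player distributes her demand over a set of resources according to a base of her own integral polymatroid. Singleton games, spanning tree games and the matroid congestion games of Ackermann et al. [1] are special cases. Harks, Oosterwijk and Vredeveld [11] showed that a greedy algorithm approximates the minimum total cost within the harmonic number $H_{\mathrm{rk}}$, where rk is the total demand. Their motivation includes a central planner who can implement the computed solution.

Such a planner has to learn the cost functions first. If the resources are servers, links or plants run by different firms, then set-up costs, volume discounts and capacities are known only to the owners, who will misreport them when this pays. The Vickrey–Clarke–Groves (VCG) mechanism removes this incentive, but it needs an exact optimum. One can be computed for convex costs, whereas fixed costs already make the problem as hard as Set Cover. The greedy algorithm is no substitute, since no payments make it truthful, even for concave costs (Lemma 1).

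In this paper we ask how well the social optimum can be approximated *truthfully* in polynomial time. Every owner holds a whole function, so this is a multi-parameter covering problem. For such problems, neither single-parameter monotonicity nor optimization over a restricted range of solutions is available.

### 1.1. Our Results

Let $m$ be the number of resources and $d\le \mathrm{rk}$ the largest possible load of a resource. In matroid congestion games, $d$ is at most the number of players. We allow the planner to buy capacity that remains unused, and we count its full cost. Incentive guarantees apply to every owner who can be replaced by the others.

Our main result (Theorem 1) is a universally truthful $\mathcal O(\log(2m)\log(2d))$-approximation, for every integral polymatroid, in each of two settings.

* **Subadditive costs.** This includes concave costs and costs per batch. The mechanism needs only value oracles and runs in polynomial time even if rk is encoded in binary. It remains truthful and feasible for all non-decreasing costs. If average costs can rise by a factor of at most $\kappa$, the guarantee is multiplied by $\kappa$.
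* **Non-increasing average costs up to a private hard capacity.** Here the cost functions are given as tables.

To our knowledge, no polynomial time truthful mechanism with a polylogarithmic guarantee was known in either setting, even for singleton games. Both settings contain the instances of [11, Lemma 1], for which a factor $o(\log \mathrm{rk})$ is impossible unless $\mathrm{NP}\subseteq\mathrm{TIME}(n^{\mathcal O(\log\log n)})$. Thus we lose one further logarithmic factor when $m$ is polynomial in rk.

The mechanism is an ascending auction in which every new offer is *added* to all earlier offers made to the same owner. This makes it truthful, because an owner who accepts has nothing to gain from waiting. It also creates waste, because a tiny offer can trigger an expensive purchase that is no longer useful. We therefore scale each owner's prices by a random multiplier between $1$ and $e$. We show that only $\mathcal O(\log 2d)$ values of the multiplier lead to waste, and that these values account for at most half of the expected cost, up to a small truncation term.

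We do not obtain a polylogarithmic factor for arbitrary non-decreasing costs. For these we prove a factor of $\mathcal O(d^3e^{2\sqrt{\ln m\ln 2d}})$ (Theorem 2), which is $m^{o(1)}$ whenever $d=m^{o(1)}$.

### 1.2. Literature review

*Computing a social optimum.* Separable convex functions can be minimized exactly over a polymatroid base polyhedron [10]. Wolsey [19] proved a logarithmic guarantee for fixed costs, and Harks et al. [11] did so for all non-decreasing costs. These algorithms assume public data.

*Truthful procurement.* If every seller has a single private number, a monotone algorithm suffices for truthfulness; see Briest et al. [5]. Recent work on procurement with submodular objectives, such as [6], also gives each seller one private cost. Kothari et al. [13] allow piecewise linear cost curves for a single good and obtain an approximately truthful scheme.

For multi-parameter *packing* problems, Lavi and Swamy [14] turn linear programming relaxations into mechanisms that optimize exactly over a fixed range of lotteries. This approach does not give multiplicative guarantees for hard covering problems [7, 17]. For every cover, the range would have to contain an outcome using only sets of that cover, since these sets may be the only free ones. Exact optimization over such a range solves Set Cover. Dughmi and Roughgarden [7] obtain additive guarantees for covering problems that admit an FPTAS.

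The closest earlier work is by Minooei and Swamy [16]. They give truthful mechanisms for multi-parameter versions of metric uncapacitated facility location and of vertex cover, in which a seller owns several objects with additive costs. Their results do not cover general set cover or polymatroid constraints.

*Techniques.* Accumulating offers until a cost is met is the primal-dual method of Bar-Yehuda and Even [3]. It was extended to submodular cover by Fujito [9] and to non-linear covering costs by Fielbaum et al. [8]. Its guarantee for Set Cover is the maximum frequency of an element, which can be of order $m$. Pricing a bidder by the residual left by the others comes from the auctions of Ausubel [2] and Bikhchandani et al. [4], which correspond to convex costs. Memoryless perturbations have been used to control near-ties in online learning [12] and graph decomposition [15]. Our contribution is to show that a primal-dual process can be exactly truthful for non-convex cost functions, and that such a perturbation gives it a polylogarithmic guarantee.

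## 2. The Model

### 2.1. Polymatroid Congestion Models

Let $R=\{1,\dots,m\}$ be the set of resources. Each player $i$ has a normalized, monotone, submodular function $f_i:2^R\to\mathbb N$ and chooses an integral base of the corresponding polymatroid. Put $f=\sum_i f_i$ and $\mathrm{rk}=f(R)$, and let
$$\mathbb P_f=\{\mathbf b\in\mathbb N^R\mid b(U)\le f(U)\ \ \forall U\subseteq R\}.$$
The load vectors of strategy profiles are exactly the *bases* of $f$, that is, the vectors $\mathbf b\in\mathbb P_f$ with $b(R)=\mathrm{rk}$ [18, Chapters 44 and 46]. We access $f$ through a value oracle. We write $d_r=f(\{r\})$ and $d=\max_r d_r$, and we assume $d_r\ge1$ for all $r$.

A capacity vector $\mathbf x\in\mathbb N^R$ is *sufficient* if $\mathbf x\ge\mathbf b$ for some base $\mathbf b$. Equivalently, $\rho(\mathbf x)=\mathrm{rk}$, where
$$\rho(\mathbf x)=\max\{b(R)\mid \mathbf b\in\mathbb P_f,\ \mathbf b\le\mathbf x\}=\min_{U\subseteq R}\{f(U)+x(R\setminus U)\}.$$
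This value can be computed in polynomial time by submodular function minimization [18, Chapters 44 and 45]. With $\chi_r$ the unit vector of $r$, the *residual* of $r$ at $\mathbf x$ is
$$a_r(\mathbf x)=\rho(\mathbf x+d_r\chi_r)-\rho(\mathbf x).$$
It is the number of additional units on $r$ that would be useful.

Replace every resource by copies, and call a set of copies independent if its vector of multiplicities lies in $\mathbb P_f$. This defines a matroid whose rank function is given by $\rho$ [18, Section 44.6b]. Hence the unit increments of $\rho$ lie in $\{0,1\}$ and are non-increasing in $\mathbf x$. This gives the following facts.

**Property 1.** *The residual $a_r(\mathbf x)$ is non-increasing in $\mathbf x$ and at most $\min\{d_r,\mathrm{rk}-\rho(\mathbf x)\}$. For $k\in\mathbb N$ and $\mathbf v\in\mathbb N^R$,*
$$\rho(\mathbf x+k\chi_r)-\rho(\mathbf x)=\min\{k,a_r(\mathbf x)\},\qquad \rho(\mathbf x+\mathbf v)-\rho(\mathbf x)\le\sum_{r\in R}\min\{v_r,a_r(\mathbf x)\}.$$
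*In particular, $a_r(\mathbf x+k\chi_r)=0$ if $k\ge a_r(\mathbf x)$.*

### 2.2. Private Cost Functions

Every resource has its own owner, whom we identify with it. Providing capacity $k\in\{0,\dots,d_r\}$ costs this owner $c_r(k)$, where $c_r$ is non-decreasing and $c_r(0)=0$. Let $u_r$ be the largest $k$ with finite cost. We consider two domains.

* The domain $\mathcal A$ consists of all such functions with values in $\mathbb N$. Here $u_r=d_r$.
* The domain $\mathcal E$ consists of those with values in $\mathbb N\cup\{\infty\}$ for which $c_r(k)/k$ is non-increasing on $\{1,\dots,u_r\}$. Here $u_r$ is private.

For cost functions in $\mathcal A$, let $\kappa\ge1$ be the smallest number with
$$\frac{c_r(k')}{k'}\le\kappa\,\frac{c_r(k)}{k}\qquad\text{for all } r\in R \text{ and } 1\le k\le k'\le d_r,\tag{1}$$
and let $\kappa=\infty$ if there is none. Subadditive functions satisfy $c_r(k')\le\lceil k'/k\rceil c_r(k)$, so for them $\kappa\le2$. The mechanism does not need to know $\kappa$.

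The *social cost* of $\mathbf x$ is $C(\mathbf x)=\sum_r c_r(x_r)$. Its minimum over all sufficient vectors is denoted by opt and assumed to be finite. By monotonicity, opt is attained at a base $\mathbf b^*$, so it is the social optimum of [11].

### 2.3. Computing Minimum Cost Capacities Truthfully

A *mechanism* receives from every owner a cost function in the given domain. It returns a sufficient vector $\mathbf x$ and a payment for every owner. The utility of $r$ is its payment minus its true cost $c_r(x_r)$.

We call $r$ *dispensable* if the capacities $u_s$ reported by the owners $s\ne r$ are sufficient without $r$. This does not depend on the report of $r$, and on $\mathcal A$ it just means $f(R\setminus\{r\})=\mathrm{rk}$. An indispensable owner can demand any price, so we follow the usual convention and require nothing for it.

**Definition 1.** *A randomized mechanism is* universally truthful *if the following holds for every outcome of its random choices, every $r\in R$, and all reports of the others for which $r$ is dispensable. Reporting the true cost function maximizes the utility of $r$, and this utility is non-negative.*

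**Problem 1.** *Buy Sufficient Capacities*

**Input:** A value oracle for $f$ and reported cost functions $(c_r)_{r\in R}$.

**Objective:** By a universally truthful mechanism, find a sufficient vector $\mathbf x$ with $\mathbb E[C(\mathbf x)]$ as small as possible.

## 3. A polylogarithmic approximation

We first show that a new algorithm is needed. The algorithm of [11] repeatedly makes a feasible load increase of smallest cost per additional unit.

**Lemma 1.** *No payments make the greedy algorithm of [11] truthful, even for singleton games with two players and concave costs.*

*Proof.* There are three resources. One player may use any of them, and the other may use resource 1 or 3. Let $c_2(1)=3$ and $c_3(k)=8k$. If owner 1 reports $(c_1(1),c_1(2))=(2,4)$, it receives load 2 and some payment $P$. If it reports $(7,7)$, then resource 2 is chosen first, and owner 1 receives load 1 and some payment $P'$. Truthfulness requires both $P-4\ge P'-2$ and $P'-7\ge P-7$, which is impossible. □

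We now describe our mechanism (see Algorithm 1). It maintains a *price list* $p_r(0),\dots,p_r(d_r)$ for every owner and works in rounds $t=0,1,\dots$ with base price $\theta_t=2^t/(3\,\mathrm{rk})$. In each round, every owner that has not yet sold anything and has residual $a>0$ receives an *offer*, which raises each price $p_r(k)$ by $\theta_t\,g(k,a)$. We use one of two rules:
$$\text{on }\mathcal A:\quad g(k,a)=\begin{cases}a&\text{if }k\ge a,\\0&\text{otherwise,}\end{cases}\qquad\qquad\text{on }\mathcal E:\quad g(k,a)=\min\{k,a\}.$$
Under both rules, $g(k,a)$ is non-decreasing in $k$, is at most $\min\{k,a\}$, and equals $a$ for $k\ge a$.

The prices of owner $r$ are scaled by a random multiplier. Put
$$L=\lfloor\log_2 d\rfloor+1,\qquad J=2L\lceil\ln(m+1)\rceil .$$
Independently for all $r$, draw $G_r\in\{0,\dots,J\}$ with $\Pr[G_r\ge j]=(1-\frac1{2L})^j$ for $0\le j\le J$, and set $\lambda_r=(1+1/J)^{G_r}$. Then
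$$1\le\lambda_r\le e,\qquad \Pr[G_r=J]\le\frac1m,\qquad \Pr[G_r=j]=\frac{\Pr[G_r\ge j]}{2L}\quad(j<J).\tag{2}$$

> **Algorithm 1:** Auction with accumulated offers
>
> **Input:** A value oracle for $f$ and reported cost functions $(c_r)_{r\in R}$
> **Output:** A sufficient vector $\mathbf x$
>
> 1. Draw $(\lambda_r)_{r\in R}$. Set $\mathbf x\leftarrow\mathbf 0$, $t\leftarrow0$, and $p_r\leftarrow 0$ for all $r\in R$.
> 2. **while** $\rho(\mathbf x)<\mathrm{rk}$ **do**
>    * **for** $r=1$ **to** $m$: **if** $x_r=0$ and $a:=a_r(\mathbf x)>0$ **then**
>      * $p_r(k)\leftarrow p_r(k)+\theta_t\,g(k,a)$ for all $k$;
>      * **if** $\max_k\{\lambda_rp_r(k)-c_r(k)\}>0$ **then** set $x_r$ to the smallest maximizer ($r$ *accepts*); otherwise $r$ *declines*.
>    * $t\leftarrow t+1$.
> 3. **return** $\mathbf x$.

To define payments, consider the *shadow run* of $r$. This is the run of Algorithm 1, with the same multipliers, in which $r$ is forced to decline every offer. It depends neither on $c_r$ nor on $\lambda_r$, and it coincides with the actual run until $r$ accepts. We will see that it terminates if $r$ is dispensable. In that case, let $\bar p_r$ be the final price list of $r$ in its shadow run. Owner $r$ is paid
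$$\lambda_r\,\bar p_r(x_r).\tag{3}$$
An indispensable owner is paid its reported cost.

The next lemma shows that an owner who accepts is never needed again.

**Lemma 2.** *If $r$ accepts an offer with residual $a$, then $x_r\ge a$ or $x_r=u_r$.*

*Proof.* Let $k=x_r$. Since $\lambda_rp_r(k)-c_r(k)>0$, we have $1\le k\le u_r$.

On $\mathcal A$, no capacity had positive utility before the offer, and the offer does not change the prices of capacities below $a$. Hence $k\ge a$.

On $\mathcal E$, all earlier offers to $r$ had residual at least $a$. So there is a number $\Theta$ with $p_r(j)=\Theta j$ for all $j\le a$. Suppose that $k<k':=\min\{a,u_r\}$. Average costs are non-increasing, so
$$0<k\Big(\lambda_r\Theta-\frac{c_r(k)}k\Big)<k'\Big(\lambda_r\Theta-\frac{c_r(k')}{k'}\Big).$$
This contradicts the choice of $k$ as a maximizer. □

We can now state the main result. Let $c_{\max}\ge1$ bound all finite reported costs. Put $\sigma=3\kappa$ on $\mathcal A$ and $\sigma=1$ on $\mathcal E$.

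**Theorem 1.** *On each of the domains $\mathcal A$ and $\mathcal E$, Algorithm 1 with the payments (3) is universally truthful and always returns a sufficient vector. If $\sigma$ is finite, then*
$$\mathbb E[C(\mathbf x)]\le 6e\,(4J+5)\,\sigma\,\mathrm{opt}=\mathcal O\big(\sigma\log(2m)\log(2d)\big)\,\mathrm{opt}.$$
*In particular, $\sigma\le6$ for subadditive costs. On $\mathcal A$, the running time is polynomial in $m$, $\log\mathrm{rk}$ and $\log c_{\max}$, given value oracles for $f$ and the costs. On $\mathcal E$, it is polynomial in $m$, $d$ and $\log c_{\max}$.*

The proof consists of four lemmata. Let $z_t$ be the value of $\mathrm{rk}-\rho(\mathbf x)$ at the start of round $t$, with $z_t=0$ after termination. Let $a_{r,t}$ be the residual in the offer to $r$ in round $t$, and let $D_t$ be the set of owners who decline in that round.

**Lemma 3.** *For every base $\mathbf b$ of finite cost and every round $t$,*
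$$z_{t+1}\le\sum_{r\in D_t}\min\{b_r,a_{r,t}\}.\tag{4}$$
*Algorithm 1 and the shadow runs of all dispensable owners terminate within the time stated in Theorem 1.*

*Proof.* Let $\mathbf x$ be the vector at the end of round $t$, and put $v_r=\max\{b_r-x_r,0\}$. Since $\mathbf x+\mathbf v$ is sufficient, Property 1 gives $z_{t+1}\le\sum_r\min\{v_r,a_r(\mathbf x)\}$. If $r$ has accepted, then $a_r(\mathbf x)=0$ or $x_r=u_r\ge b_r$ by Lemma 2, so its term vanishes. Every other $r$ with $a_r(\mathbf x)>0$ declined an offer in round $t$ with $a_{r,t}\ge a_r(\mathbf x)$. This proves (4), and the argument applies to shadow runs as well.

Consider a round with $\theta_t>c_{\max}$. An owner with $b_r\ge1$ does not decline in this round, because capacity $a_{r,t}$ (on $\mathcal A$) or capacity 1 (on $\mathcal E$) has positive utility. Hence $z_{t+1}=0$. For the shadow run of a dispensable owner $r$, apply this argument to a base of finite cost with $b_r=0$. Thus each of the at most $m+1$ runs has $\mathcal O(\log(2\,\mathrm{rk}\,c_{\max}))$ rounds.

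A round takes $\mathcal O(m)$ evaluations of $\rho$ and $\mathcal O(m)$ maximizations over a price list. On $\mathcal E$ we maximize by enumeration. On $\mathcal A$, the list $p_r$ is a step function that jumps only at the residuals offered so far. Since $c_r$ is non-decreasing, it suffices to query $c_r$ at these points. All numbers have polynomial encoding length. □

**Lemma 4.** *The capacity $x_r$ maximizes $\lambda_rp(k)-c_r(k)$ for every price list $p$ of $r$ in its shadow run from the accepted offer onwards. If $r$ never accepts, this holds for all lists of its shadow run. Consequently, the mechanism is universally truthful.*

*Proof.* If $r$ never accepts, the actual run is the shadow run. No capacity ever has positive utility, so $x_r=0$ is always a maximizer.

Suppose that $r$ accepts an offer with residual $a$. At this moment $x_r$ is a maximizer. Every later offer in the shadow run has a residual $a'\le a$. By Lemma 2,
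$$g(x_r,a')\ge g(k,a')\qquad\text{for all }k\le u_r .$$
Indeed, if $x_r\ge a$, then the left side is the largest possible value $a'$. If $x_r=u_r$, we use that $g$ is non-decreasing in its first argument. So each later offer raises the price of $x_r$ at least as much as that of any other capacity of finite cost, and $x_r$ remains a maximizer.

Now let $r$ be dispensable, and fix the multipliers and the other reports. Whatever $r$ reports, it provides some capacity $k$ and is paid $\lambda_r\bar p_r(k)$, where $\bar p_r$ does not depend on the report. The true report yields a best such $k$. Its utility is non-negative because $\bar p_r(0)=c_r(0)=0$. □

To bound the cost, we compare it with $Y=\sum_{t\ge0}\theta_tz_t$, which plays the role of a dual objective value. From now on, $\sigma$ is finite.

**Lemma 5.** *For every outcome of the multipliers, $Y\le\frac13+2\sigma\,\mathrm{opt}$.*

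*Proof.* We have $\theta_0z_0=\frac13$ and $\theta_{t+1}=2\theta_t$. Applying (4) to $\mathbf b^*$ gives
$$Y\le\frac13+2\sum_{r\in R}S_r,\qquad\text{where}\quad S_r=\sum_{t:\,r\in D_t}\theta_t\min\{b_r^*,a_{r,t}\}.$$
It suffices to show $S_r\le\sigma c_r(b_r^*)$. We may assume that $b_r^*\ge1$ and that $r$ declines at least once. Let $p$ be its price list after the last offer it declines. Since $\lambda_r\ge1$, we have $p(k)\le c_r(k)$ for all $k$.

On $\mathcal E$, this gives $S_r=p(b_r^*)\le c_r(b_r^*)$.

On $\mathcal A$, the terms of $S_r$ with $a_{r,t}\le b_r^*$ sum to $p(b_r^*)\le c_r(b_r^*)$. For a term with $a=a_{r,t}>b_r^*$, we have $\theta_ta\le p(a)\le c_r(a)$, and so $\theta_tb_r^*\le\kappa\,c_r(b_r^*)$ by (1). The base prices double, so these terms sum to at most $2\kappa\,c_r(b_r^*)$. Hence $S_r\le3\kappa\,c_r(b_r^*)$. □

**Lemma 6.** $\mathbb E[C(\mathbf x)]\le 6e(4J+5)\,\sigma\,\mathrm{opt}$.

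*Proof.* If $\mathrm{opt}=0$, then Lemma 5 gives $z_1=0$, so all purchases take place in round 0. Each costs less than $e\,\theta_0\,\mathrm{rk}<1$, and hence nothing. We therefore assume $\mathrm{opt}\ge1$. Then $Y\le\bar Y:=3\sigma\,\mathrm{opt}$ holds for every outcome.

Suppose that $r$ accepts in round $t$. Let $P_r$ be the value of $p_r(x_r)$ at that moment, and let
$$w_r=\theta_t\min\{x_r,a_{r,t}\}$$
be the value of the useful part of the purchase at the current base price. If $r$ never accepts, put $P_r=w_r=0$. By Property 1, the purchase increases $\rho$ by $\min\{x_r,a_{r,t}\}$, and the total increase in round $t$ is at most $z_t$. Moreover, every offer in a round $s$ has residual at most $z_s$. Together with $\lambda_r\le e$, this yields
$$\sum_{r\in R}w_r\le\bar Y,\qquad c_r(x_r)\le eP_r\le e\bar Y.\tag{5}$$
Call the purchase from $r$ *wasteful* if $P_r>4(J+1)\,w_r$.

Fix $r$ and the multipliers of all other owners. This fixes the shadow run of $r$.

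**Claim 1.** At most $L$ values of $G_r$ lead to a wasteful purchase from $r$.

We postpone the proof of the claim and first finish the proof of the lemma. Let $\varphi(j)$ be the cost $c_r(x_r)$ when $G_r=j$. We show that $\varphi$ is non-decreasing.

By Lemma 4, there is a single price list $p$ such that, for every value of $G_r$, the resulting $x_r$ maximizes $p(k)-c_r(k)/\lambda_r$. If the shadow run terminates, take its final list. Otherwise $r$ accepts for every value of $G_r$, and we take the list at the latest of these acceptances. Let $k$ and $k'$ be the capacities for multipliers $\lambda<\lambda'$. Adding their two optimality inequalities gives
$$\big(c_r(k')-c_r(k)\big)\Big(\frac1\lambda-\frac1{\lambda'}\Big)\ge0 .$$
So $\varphi$ is non-decreasing.

For every $j<J$, it now follows from (2) that
$$\varphi(j)\Pr[G_r=j]=\frac{\varphi(j)\Pr[G_r\ge j]}{2L}\le\frac{\mathbb E[\varphi(G_r)]}{2L}.$$
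By Claim 1, the wasteful values $j<J$ thus contribute at most half of $\mathbb E[\varphi(G_r)]$. By (2) and (5), the value $J$ contributes at most $e\bar Y/m$. For all remaining values, $c_r(x_r)\le4e(J+1)w_r$. Averaging also over the other multipliers, we obtain
$$\mathbb E[c_r(x_r)]\le\frac12\,\mathbb E[c_r(x_r)]+\frac{e\bar Y}{m}+4e(J+1)\,\mathbb E[w_r].$$
Summing over $r$ and using (5) gives $\mathbb E[C(\mathbf x)]\le2e(4J+5)\bar Y$, as required.

*Proof of Claim 1.* To every value of $G_r$ for which $r$ accepts, assign the *class* $\lfloor\log_2a\rfloor$, where $a$ is the residual of the accepted offer. There are $L$ classes. We show that only the largest value in a class can be wasteful.

Let $j<j'$ lie in the same class, with multipliers $\lambda$ and $\lambda'\ge(1+1/J)\lambda$. Let $t$ and $t'$ be the rounds in which $r$ accepts. Both runs follow the shadow run until then, and an offer that is acceptable under $\lambda$ is also acceptable under $\lambda'$. Hence $t'\le t$. Since the classes agree, the residuals of the shadow run satisfy
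$$a_{r,s}\le a_{r,t'}<2a_{r,t}\qquad\text{for }t'\le s\le t.$$

Let $k=x_r$, $P_r$ and $w_r$ refer to the run with $G_r=j$. Let $P'$ be the value of $p_r(k)$ just before the offer of round $t'$. Up to that moment, no capacity has positive utility under $\lambda'$. Therefore
$$\lambda'P'\le c_r(k)<\lambda P_r,$$
which implies $P_r-P'>P_r/(J+1)$. On the other hand,
$$P_r-P'=\sum_{s=t'}^{t}\theta_s\,g(k,a_{r,s})\le2\theta_t\min\{k,2a_{r,t}\}\le4w_r .$$
Hence $P_r<4(J+1)w_r$, and the purchase for $G_r=j$ is not wasteful. □

Lemmata 3, 4 and 6 together prove Theorem 1.

**Remark 1.** In a matroid congestion game with $n$ players we have $d\le n$. The guarantee for subadditive costs is then $\mathcal O(\log(2m)\log(2n))$. Public hard capacities are also allowed on $\mathcal A$, because intersecting $\mathbb P_f$ with a box $\{\mathbf b\le\mathbf u\}$ gives another integral polymatroid. Any base $\mathbf b\le\mathbf x$ is the load vector of a strategy profile with $C(\mathbf b)\le C(\mathbf x)$.

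## 4. Arbitrary non-decreasing cost functions

If $\kappa$ is large, an optimal solution may use a few cheap units of a resource whose further units are very expensive. Buying from every owner at most once can then be costly. We now give a mechanism whose guarantee does not depend on $\kappa$. Throughout this section the domain is $\mathcal A$ and every resource is dispensable, so $m\ge2$.

Fix an integer $h\ge1$, and put $D=2d$ and $N=\lceil m^{1/h}\rceil$. Independently for all $r$, draw $G_r\in\{0,\dots,h\}$ with $\Pr[G_r\ge i]=N^{-i}$ for $0\le i\le h$, and set $\lambda_r=D^{G_r}$.

For $\tau\ge0$, define the vector $\mathbf y^r(\tau)$ by $y^r_r(\tau)=0$ and $y^r_s(\tau)=\max\{k\mid c_s(k)\le\lambda_s\tau\}$ for $s\ne r$. The *threshold* of the $j$-th unit of $r$ is
$$\pi_r(j)=\min\{\tau\ge0\mid a_r(\mathbf y^r(\tau))<j\}.$$
It is finite because $r$ is dispensable. It is non-increasing in $j$, and it depends neither on $c_r$ nor on $\lambda_r$.

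> **Algorithm 2:** Threshold price lists
>
> 1. Draw $(\lambda_r)_{r\in R}$.
> 2. For every $r\in R$, set $q_r(k)\leftarrow\lambda_r\sum_{j=1}^k\pi_r(j)$ for $k=0,\dots,d_r$.
> 3. For every $r\in R$, let $x_r$ be the largest maximizer of $q_r(k)-c_r(k)$, and pay $q_r(x_r)$ to $r$.
> 4. **return** $\mathbf x$.

**Theorem 2.** *If all resources are dispensable, Algorithm 2 is universally truthful on $\mathcal A$ and always returns a sufficient vector. It runs in time polynomial in $m$, $d$, $h$ and $\log c_{\max}$, and*
$$\mathbb E[C(\mathbf x)]\le\big(\lceil m^{1/h}\rceil+2d\big)(2d)^{h+1}\,\mathrm{opt}.$$
*For $h=\lceil\sqrt{\ln m/\ln 2d}\,\rceil$, this factor is $\mathcal O(d^3e^{2\sqrt{\ln m\ln 2d}})$.*

*Proof.* Every owner receives a best choice from a price list that does not depend on its report and has $q_r(0)=0$. This gives truthfulness. Each threshold is $0$ or one of the numbers $c_s(k)/\lambda_s$, which gives the running time.

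For the analysis, consider the matroid of Section 2.1 on the copies $(r,j)$ with $1\le j\le d_r$. Give $(r,j)$ the weight $c_r(j)/\lambda_r$, and run the matroid greedy algorithm, breaking ties lexicographically. For each $r$ it selects an initial segment $(r,1),\dots,(r,b_r)$, and $\mathbf b$ is a base. The first $b_r^*$ copies of all resources $r$ form a matroid basis of weight at most $d\,\mathrm{opt}$, and the greedy basis is no heavier. So, whenever all multipliers lie in $[1,\Lambda]$,
$$C(\mathbf b)\le\Lambda\, d\,\mathrm{opt}.\tag{6}$$

Let $w$ be the weight of $(r,j)$, and let $\mathbf y$ count the copies of other resources that are scanned before it. By Property 1, $(r,j)$ is selected if and only if $a_r(\mathbf y)\ge j$. Since $\mathbf y\le\mathbf y^r(w)$, and $\mathbf y\ge\mathbf y^r(\tau)$ for all $0\le\tau<w$, we obtain
$$c_r(j)<\lambda_r\pi_r(j)\ \Longrightarrow\ b_r\ge j\ \Longrightarrow\ c_r(j)\le\lambda_r\pi_r(j).\tag{7}$$

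For $k<b_r$, the second implication gives
$$q_r(b_r)-q_r(k)\ge\lambda_r\pi_r(b_r)\ge c_r(b_r)-c_r(k).$$
Thus the largest maximizer satisfies $x_r\ge b_r$, and $\mathbf x$ is sufficient.

It remains to bound the cost. Fix $r$ and the other multipliers. For $0\le i\le h+1$, let $\psi(i)$ be the value of $c_r(b_r)$ when $\lambda_r=D^i$. We show that
$$c_r(x_r)\le2\psi(G_r+1).\tag{8}$$
We may assume $c_r(x_r)>0$. Let $j\ge1$ be the smallest index with $c_r(j)\ge c_r(x_r)/2$. Since $x_r$ is a maximizer and the thresholds are non-increasing,
$$\tfrac12c_r(x_r)<c_r(x_r)-c_r(j-1)\le q_r(x_r)-q_r(j-1)\le d\,\lambda_r\pi_r(j).$$
Hence $c_r(j)\le c_r(x_r)<D\lambda_r\pi_r(j)$. By (7), the multiplier $D\lambda_r$ leads to $b_r\ge j$. This proves (8).

Finally, $\Pr[G_r=i]\le N\Pr[G_r=i+1]$ for $i<h$, and $\Pr[G_r=h]\le1/m$. Bounding $\psi(h+1)$ by (6), we get
$$\mathbb E[\psi(G_r+1)]\le N\,\mathbb E[\psi(G_r)]+\frac{D^{h+1}d\,\mathrm{opt}}{m}.$$
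Average over the other multipliers and sum over $r$. By (6) and (8),
$$\mathbb E[C(\mathbf x)]\le2\big(ND^hd+D^{h+1}d\big)\,\mathrm{opt}=(N+D)\,D^{h+1}\,\mathrm{opt}.$$
For the stated choice of $h$, we have $N\le2e^{\sqrt{\ln m\ln D}}$ and $D^h\le De^{\sqrt{\ln m\ln D}}$. □

**Remark 2.** Two gaps remain. For subadditive costs, we do not know whether the second logarithmic factor in Theorem 1 is necessary. For arbitrary non-decreasing costs, we do not know whether a polynomial time truthful mechanism can achieve a polylogarithmic factor. Our proof of Lemma 4 does not extend to an auction in which owners accept repeatedly, because an owner's first sale would then influence its later prices.
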